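# Drop Instead of Send: A Short Proof and a Correction of the TODG Optimality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** TODG is an online task offloading algorithm that reassigns channels every $\delta$ slots. Its main theorem bounds the optimality gap under i.i.d. randomness by $(C+(\delta-1)G/2)/\epsilon$. The published derivation uses a benchmark whose utility is evaluated slot by slot and whose servers are charged for all scheduled traffic. Against that benchmark, we give a short proof for every $\delta$, with the term in $G$ divided by $\delta$. The proof needs no optimal stationary policy, no backlog bound and no estimate of the error of a stale matching. The printed statement uses a different benchmark. We show that it holds for all $\delta\ge3$ and can fail for $\delta=1,2$. If the devices' delay parameters do not exceed their mean arrival rates, putting a running mean in the dropping rule restores it for every $\delta$.

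## 1 Introduction

Devices that offload tasks to edge servers compete for channels and processors, and some tasks must be discarded to meet deadlines. Yue *et al.* [1] designed the TODG algorithm for this setting. It has a weight parameter $\epsilon$, and it saves computation by assigning channels only once every $\delta$ slots. Their main result [1, Theorem 2] is the optimality gap

$$\bar U^{\rm opt}-\bar U\le \frac{C+(\delta-1)G/2}{\epsilon},\tag{1}$$

with constants $C$ and $G$ recalled in Section 3.

Besides a drift inequality, their proof has three ingredients. It bounds all backlogs, uses these bounds to estimate the error of a stale matching, and imports an existence theorem for near-optimal stationary randomized policies. We replace the third by weak duality and the first two by one observation: *a competitor can drop its traffic instead of sending it, at a cost of at most $\beta$ per unit*, where $\beta$ is the largest marginal utility. However stale its matching is, TODG scores at least as well as any action that sends nothing.

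Read literally, (1) is false, so it cannot be proved in all cases. Our results, all under the hypotheses of [1, Theorem 2], are the following.

- We prove the bound for every $\delta$ and all the concave utilities allowed in [1], against the benchmark that the derivation in [1] uses (Theorem 1). The proof consists of Lemmas 1 and 2 and one further paragraph, and it improves $G$ to $G/\delta$.
- Suppose the devices' delay parameters are at most their mean arrival rates. Then (1) holds for every $\delta$ if the utilities are affine, and for concave utilities after a small change to the dropping rule (Corollary 1).
- With no change and no added hypothesis, (1) holds for $\delta\ge3$ (Theorem 2). It fails on explicit instances with $\delta=1$ and $\delta=2$.

The delay guarantee [1, Theorem 1] is a separate statement, which we neither use nor revisit.

Section 2 discusses earlier work, and Sections 3 and 4 recall the model and the algorithm. Section 5 contains the proofs, Section 6 the counterexamples, and Section 7 concludes.

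## 2 Related Work

The analysis in [1] follows Neely's drift-plus-penalty method [2], of which [4] gives a concise account. The delay queues, and the backlog bounds that dropping enforces, come from [2], [3]. Our Lemmas 1 and 3 are standard calculations from these works and also appear in [1]. We reprove them.

Other analyses use duality. Huang and Neely [5] bound the drift by the dual function, which they relate to the optimum through convexification and strong duality. Balseiro *et al.* [6] use weak duality for online allocation. Lemma 2 applies this known argument to two action sets, and we claim no new technique for $\delta=1$.

Inexact decisions are commonly handled by an additive error in the per-slot objective [2], [4], [6]. For TODG this error scales with the backlogs, which is why [1] bounds them first. Closest in spirit to our treatment is the work of Lin and Shroff [7], who compare an imperfect scheduler with the optimum over a reduced capacity region. The step we add is to compare stale slots with a competitor that sends nothing, and to measure that competitor's loss directly in utility. Table 1 summarizes the differences.

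**Table 1.** Ingredients of the utility analyses.

| Analysis | Benchmark handled by | Inexact decisions handled by |
|---|---|---|
| Yue *et al.* [1] | stationary randomized policy | backlog bounds and a matching estimate |
| Neely [2], [4] | stationary randomized policy | an error bound proved separately |
| Huang and Neely [5] | strong duality | not treated |
| Balseiro *et al.* [6] | weak duality | an error bound proved separately |
| Theorem 1 | weak duality | dropping instead of sending |

The difference between a function of time averages and the time average of a function is well known, and it is usually resolved with auxiliary queues [2], [8]. Our alternative puts an estimate of the arrival rate inside the utility. Neely uses known or estimated arrival rates in a related way in [9].

## 3 System Model

We use the model of [1], with one notation for devices $n$ and virtual machines (VMs) $v$. Both are called *nodes* and indexed by $i$. We write $[x]^+=\max\{x,0\}$.

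### 3.1 Transmission Model

There are $N$ devices and $L$ channels. The state $\omega(t)$ is i.i.d. over slots. It consists of the arrivals $a_n\le a_n^{\max}$, processing rates $u_v\le u_v^{\max}$, transmission limits $\xi_n\le\xi_n^{\max}$ and channel capacities $c\le c^{\max}$, all nonnegative.

An *action* $\alpha$ chooses drops $d_i\in[0,d_i^{\max}]$ and transmissions $x_{nv}\ge0$. A device may use one channel to reach one VM of its type, at a rate limited by $\xi_n$ and by the capacity. No channel is shared. Put $s_n=\sum_vx_{nv}$ and $a_v=\sum_nx_{nv}$. Then

$$\sum_ns_n\le R\triangleq c^{\max}\min\{N,L\},\qquad a_v\le a_v^{\max}\triangleq c^{\max}L .$$

An action is *silent* if $x=0$. The service $b_i$ of a node is $s_n$ for a device and $u_v$ for a VM. Its bound $b_i^{\max}$ is $\xi_n^{\max}$ or $u_v^{\max}$, respectively.

### 3.2 Task Buffer Model

Each node has a task queue $Q_i$ and a delay queue $Z_i$ with parameter $\zeta_i\ge0$. Both start at zero and evolve by

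$$Q_i(t+1)=[Q_i-b_i-d_i]^++\hat a_i,\qquad Z_i(t+1)=[Z_i-b_i-d_i+\zeta_i]^+,\tag{2}$$

where the right sides are evaluated at $t$. Here $\hat a_n=a_n$, while $\hat a_v=\sum_n\min\{x_{nv},Q_n\}\le a_v$ counts only real tasks.

Throughout we assume

$$\epsilon>0,\qquad d_i^{\max}\ge\max\{a_i^{\max},\zeta_i\},\qquad \beta\epsilon+\max\{a_i^{\max},\zeta_i\}\le Q_i^{\max},\tag{3}$$

where $Q_i^{\max}$ is the buffer size. These conditions are part of the hypotheses of [1, Theorem 2]. The constants in (1) are

$$C=\sum_iC_i,\qquad C_i=(a_i^{\max})^2+(b_i^{\max}+d_i^{\max})^2,\qquad G=2R\max_nQ_n^{\max}.$$

By (3),

$$\beta R\le G/(2\epsilon).\tag{4}$$

### 3.3 Task Offloading Problem

Write $\langle h\rangle_T=\frac1T\sum_{t<T}\mathbb Eh(t)$, and let $\bar h$ be its limit. If limits do not exist, bars refer to any sequence of horizons along which the finitely many bounded averages involved converge.

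Each utility $g_n:\mathbb R\to\mathbb R$ is concave and differentiable, with $0\le g_n'\le\beta$. The objective is

$$\bar U=\sum_ng_n(\bar a_n-\bar d_n)-\beta\sum_v\bar d_v .$$

A policy is *feasible* if $Q_i,Z_i\le Q_i^{\max}$ at all times. The printed benchmark $\bar U^{\rm opt}$ is the supremum of $\bar U$ over feasible policies. Summing (2) shows that a feasible policy satisfies

$$\langle b_i+d_i\rangle_T\ge\max\{\langle\hat a_i\rangle_T,\zeta_i\}-Q_i^{\max}/T.\tag{5}$$

The derivation in [1] works instead with the scheduled traffic $a_v$ and the per-slot reward

$$f=\sum_ng_n(a_n-d_n)-\beta\sum_vd_v .$$

To define the corresponding benchmark, call a sequence of random state–action pairs a *plan* if each state has the law of $\omega(0)$. No causality is required. A plan is *balanced* if

$$\bar b_i+\bar d_i\ge\max\{\bar a_i,\zeta_i\}\quad\text{for all }i.$$

Let $\bar V^{\rm opt}$ be the supremum of $\bar f$ over balanced plans. For a device we abbreviate $\mu_n=\max\{\bar a_n,\zeta_n\}$, so that $\mu_n\le d_n^{\max}$.

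## 4 The TODG Algorithm

Let $P_i=Q_i+Z_i$. In each slot TODG makes three decisions.

- **Device drops.** It chooses $d_n\in[0,d_n^{\max}]$ to maximize $\epsilon g_n(a_n-d_n)+P_nd_n$.
- **Server drops.** It sets $d_v=d_v^{\max}$ if $P_v>\beta\epsilon$, and $d_v=0$ otherwise. This maximizes $(P_v-\beta\epsilon)d_v$.
- **Offloading.** If $\delta$ divides $t$, it maximizes $W=\sum_{n,v}(P_n-Q_v)x_{nv}$. In other slots, the selected devices keep their channels and choose their best servers. In every slot, a selected link runs at full rate if its contribution to $W$ is positive, and idles otherwise.

About the stale slots, Section 5 uses only the fact that $W\ge0$.

## 5 Performance Analysis

We first prove the gap against $\bar V^{\rm opt}$, and then turn to $\bar U^{\rm opt}$. Put

$$\Theta_i=(Q_i,Z_i),\qquad y_i=(b_i+d_i-a_i,\ b_i+d_i-\zeta_i),$$

and collect these pairs into vectors $\Theta$ and $y$. A plan is balanced exactly when $\bar y\ge0$.

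**Lemma 1.** *Every policy satisfies $\langle\Theta_i\cdot y_i\rangle_T\le C_i$ for all $i$ and $T$.*

*Proof.* Squaring (2) and using $\hat a_i\le a_i$ gives

$$\|\Theta_i(t+1)\|^2\le\|\Theta_i\|^2-2\Theta_i\cdot y_i+a_i^2+(b_i+d_i)^2+(b_i+d_i-\zeta_i)^2 .$$

The last three terms total at most $2C_i$. Sum over $t<T$ and use $\Theta_i(0)=0$. ∎

**Lemma 2.** *Consider a balanced plan with average reward $\bar f^*$ and a silent balanced plan with average reward $\bar f^\circ$. If $\delta$ divides $T$, then TODG satisfies*

$$\langle f\rangle_T\ge\frac1\delta\bar f^*+\Big(1-\frac1\delta\Big)\bar f^\circ-\frac C\epsilon .$$

*Proof.* Up to terms that do not depend on the action, $\epsilon f+\Theta\cdot y$ is the sum of the objectives in Section 4. So TODG maximizes it when $\delta$ divides $t$. In the other slots $W\ge0$, so TODG attains at least its maximum over silent actions.

For a fixed vector $\theta\ge0$, let $H(\theta)=\mathbb E\max_\alpha(\epsilon f+\theta\cdot y)$. Define $H^\circ(\theta)$ likewise, using silent actions only. Each slot of the first plan gives $H(\theta)\ge\mathbb E[\epsilon f^*(t)+\theta\cdot y^*(t)]$. Averaging over $t$ and using $\bar y^*\ge0$ yields $H(\theta)\ge\epsilon\bar f^*$. In the same way, $H^\circ(\theta)\ge\epsilon\bar f^\circ$.

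Under TODG, $\Theta(t)$ is independent of $\omega(t)$. Conditioning on $\Theta(t)$ therefore shows that $\mathbb E[\epsilon f(t)+\Theta(t)\cdot y(t)]$ is at least $\epsilon\bar f^*$ when $\delta$ divides $t$, and at least $\epsilon\bar f^\circ$ otherwise. Average over $t<T$ and apply Lemma 1. ∎

Lemma 2 reduces the periodic strategy to finding one good silent plan.

**Theorem 1.** *Under (3) and i.i.d. states, for every $\delta\ge1$, TODG satisfies*

$$\bar V^{\rm opt}-\bar U\ \le\ \bar V^{\rm opt}-\bar f\ \le\ \frac C\epsilon+\Big(1-\frac1\delta\Big)\beta R\ \le\ \frac{C+(\delta-1)G/(2\delta)}{\epsilon}.$$

*Proof.* Take a balanced plan, marked by stars, and cancel all its transmissions. Every VM stays balanced. At device $n$, replace $d_n^*(t)$ by $(1-\lambda_n)d_n^*(t)+\lambda_nd_n^{\max}$, with the least $\lambda_n\in[0,1]$ that makes the average drop at least $\mu_n$. The new plan is silent and balanced.

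No drop decreases, and the average drop at $n$ rises by $[\mu_n-\bar d_n^*]^+\le\bar s_n^*$. Hence

$$\bar f^\circ\ge\bar f^*-\beta\sum_n\bar s_n^*\ge\bar f^*-\beta R.$$

Lemma 2 now gives the middle inequality. The first is Jensen's inequality, and the last is (4). ∎

*Remark.* The proof in [1] begins by asserting that, for every $\sigma>0$, some stationary policy is balanced up to $\sigma$ and has expected reward at least $\bar U^{\rm opt}-\sigma$. Its comparison step requires server arrivals to be counted as scheduled, as they are in $W$. Using such a policy with $\sigma=1/(t+1)$ in slot $t$ gives $\bar V^{\rm opt}\ge\bar U^{\rm opt}$. Thus Theorem 1 yields (1) on every instance where that assertion is valid.

The next result gives explicit conditions under which the improved bound holds against the printed benchmark.

**Corollary 1.** *Assume in addition that $\zeta_n\le\bar a_n$ for every device. Then*

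$$\bar U^{\rm opt}-\bar U\le C/\epsilon+(1-1/\delta)\beta R,$$

*and hence (1), holds for every $\delta\ge1$ in each of these cases:*

*(i) every device has an affine utility or constant arrivals;*

*(ii) the device dropping rule uses $r_n(t)=\frac1{t+1}\sum_{t'\le t}a_n(t')$ in place of $a_n(t)$.*

*Proof.* Take a feasible policy with objective $\bar U^*$. Replacing $s_n$ by $\min\{s_n,Q_n\}$ leaves all task queues and all VM delay queues unchanged, and makes $\hat a_v=a_v$. These queues are bounded and $\zeta_n\le\bar a_n$, so summing (2) shows that the resulting plan is balanced. It stays balanced when every drop is replaced by its long-run average. In case (i), this plan has average reward $\bar U^*$, and Theorem 1 applies.

In case (ii), redefine $f$ with $g_n(\bar a_n-d_n)$ in place of $g_n(a_n-d_n)$. The same plan again has average reward $\bar U^*$. The modified algorithm attains the maxima in Lemma 2 up to an error of at most $2\beta\epsilon\sum_n|r_n(t)-\bar a_n|$, whose mean tends to zero. So Lemma 2 holds up to $o(1)$ as $T\to\infty$, and the proof of Theorem 1 is unchanged. ∎

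It remains to treat the printed statement without added hypotheses. Backlog bounds are needed only here and in Section 6.

**Lemma 3.** *Under (3), TODG is feasible.*

*Proof.* If $P_i>\beta\epsilon$, then $d_i=d_i^{\max}$, so $Q_i(t+1)\le\max\{Q_i,a_i^{\max}\}$ and $Z_i(t+1)\le Z_i$. Otherwise $Q_i(t+1)\le\beta\epsilon+a_i^{\max}$ and $Z_i(t+1)\le\beta\epsilon+\zeta_i$. The claim follows from (3) by induction. ∎

**Theorem 2.** *Under (3) and i.i.d. states, the unmodified algorithm satisfies $\bar U^{\rm opt}-\bar U\le C/\epsilon+2\beta R$. Hence (1) holds for every $\delta\ge3$. If $\zeta_n\le\bar a_n$ for every device, then $2\beta R$ improves to $\beta R$, and (1) also holds for $\delta=2$.*

*Proof.* Fix a feasible policy, marked by stars. Put

$$m_n=\bar a_n-\mu_n\le0,\qquad U_0=\sum_ng_n(m_n)-\beta\sum_v\bar d_v^*.$$

By (5), $\bar a_n-\bar d_n^*\le m_n+\bar s_n^*$, so $\bar U^*\le U_0+\beta R$. Also by (5), a silent plan is balanced if it drops $\bar d_v^*$ at each VM and, on average, $\mu_n$ at each device. We use such a plan in both roles in Lemma 2.

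If all $\zeta_n\le\bar a_n$, the choice $d_n^\circ=a_n$ gives $\bar U\ge\bar f\ge U_0-C/\epsilon$, as required.

In general, fix a multiple $T$ of $\delta$, and observe TODG at an independent, uniformly random slot in $\{0,\dots,T-1\}$. The state in that slot has the law of $\omega(0)$. Fix a device, omit its index, and let $X=a-d$ in that slot. We construct $d^\circ\in[0,d^{\max}]$ such that $X^\circ=a-d^\circ$ has mean $m$ and

$$\mathbb Eg(X^\circ)-\mathbb Eg(X)\ge g(m)-g(\mathbb EX)-\beta[\mathbb EX-m]^+.\tag{6}$$

If $\mathbb EX\ge m$, move $d$ toward $d^{\max}$ as in Theorem 1. This costs at most $\beta(\mathbb EX-m)$, and $g(m)\le g(\mathbb EX)$, so (6) holds.

If $\mathbb EX<m$, choose by continuity $\gamma\le m$ with $\mathbb E\max\{X,\gamma\}=m$. Put $d^\circ=\min\{d,a-\gamma\}$, which is nonnegative because $\gamma\le0$. Then $X^\circ=\max\{X,\gamma\}$, and $Y=[\gamma-X]^+$ has mean $m-\mathbb EX$. Jensen's inequality and concavity give

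$$\mathbb E[g(X^\circ)-g(X)]=g(\gamma)-\mathbb Eg(\gamma-Y)\ge g(\gamma)-g(\gamma-\mathbb EY)\ge g(m)-g(m-\mathbb EY),$$

which is (6).

Let the silent plan repeat this random state and these drops in every slot. Lemma 2 and (6) yield

$$\sum_ng_n(\bar a_n-\langle d_n\rangle_T)-\beta\sum_v\langle d_v\rangle_T\ge U_0-\frac C\epsilon-\beta\sum_n[\mu_n-\langle d_n\rangle_T]^+ .$$

By Lemma 3 and (5), the last sum is at most $R+O(1/T)$. Thus $\bar U\ge U_0-C/\epsilon-\beta R$. The statements about (1) follow from (4). ∎

## 6 Performance Evaluation

We evaluate TODG analytically on two instances. They show that the printed statement does not extend to $\delta\le2$.

**Setup.** Both instances have two devices, one VM and one channel, with $c\equiv\xi_n\equiv1$, $\beta=1$ and $g_2(x)=x/2$. The deadlines in [1] are taken large enough to satisfy its Assumption 1 and its conditions on $\zeta_i$. They enter neither side of (1).

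**Bursty arrivals.** Let $\delta=1$. Let $a_1$ be uniform on $\{0,2\}$, and let $a_2\equiv2$ and $u_v\equiv1$. Set $\zeta_1=\zeta_v=1$ and $\zeta_2=2$, with all $d_i^{\max}=2$ and $Q_i^{\max}=\epsilon+2$. Define $g_1(0)=0$ and $g_1'(x)=\min\{1,[2-x]^+\}$. Then $\zeta_n=\bar a_n$, $C_1=13$ and $C=36$.

Consider the policy with $s_1\equiv1$, $d_2\equiv2$ and $d_v\equiv0$, which sets $d_1=2$ when $Q_1>\epsilon$ and $d_1=0$ otherwise. It is feasible and has $Z_1\equiv0$. Since $a_1(t)$ is independent of $Q_1(t)$, Lemma 1 gives $\epsilon\langle d_1\rangle_T\le\langle Q_1d_1\rangle_T\le13$. Hence $\bar U^{\rm opt}\ge1-13/\epsilon$.

Under TODG, no $P_n$ falls by more than $6$ in a slot. While $P_2<\epsilon/2$, device 2 drops nothing and $P_2$ rises by at least $2$. So $P_2\ge\epsilon/2-6$ after a bounded time.

From then on, whenever $P_1<\epsilon/2-6$, device 1 is not served. In such a slot it drops $0$ if $a_1=0$, and $P_1/\epsilon<1/2$ if $a_1=2$. Thus $Q_1$ does not fall and $Z_1$ rises by at least $1/2$. So $P_1\ge\epsilon/2-12$ after a bounded time, and every later slot with $a_1=2$ has $d_1\ge1/2-12/\epsilon$.

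Put $\rho_n=\bar a_n-\bar d_n$. We have shown that $\rho_1\le3/4+6/\epsilon$, and (5) gives $\rho_1+\rho_2\le1$. Therefore

$$\bar U\le\rho_1+\rho_2/2\le(1+\rho_1)/2\le7/8+3/\epsilon .$$

The gap is at least $1/8-16/\epsilon$, which violates (1) when $\epsilon>416$. So Corollary 1 does not hold for the unmodified algorithm with general concave utilities.

**Empty transmissions.** Let $\delta\le2$, and let $\epsilon>100$ be a non-integer. Choose the parameters as follows.

- Device 1 has $a_1$ uniform on $\{1,401\}$ and $\zeta_1=d_1^{\max}=401$. Its utility has slope $1$ on $(-\infty,-300]$.
- Device 2 has $a_2\equiv0$ and $a_2^{\max}=\zeta_2=d_2^{\max}=1$.
- The VM has $u_v\equiv0$, $\zeta_v=0.01$ and $d_v^{\max}=100$.

Take all $Q_i^{\max}=\epsilon+401$. The right side of (1) then tends to $\delta-1$ as $\epsilon\to\infty$.

The policy $s_2\equiv1$, $d_1\equiv401$, $d_2\equiv0$, $d_v\equiv0.01$ is feasible, because its empty transmissions drain $Z_2$ without loading the VM. Hence $\bar U^{\rm opt}\ge g_1(-200)-0.01$.

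Under TODG, (5) gives $\bar d_1\ge400$. If $P_1<\epsilon$ and $a_1=1$, then $d_1\le301$. Since $a_1(t)$ is independent of $P_1(t)$, slots with $P_1<\epsilon$ have expected frequency at most $0.02$. The queue $Q_v$ is an integer. It receives at most one task per slot and loses $100$ whenever it exceeds $\epsilon$. So slots with $Q_v\ge\epsilon$ have frequency at most $0.01$.

Moreover, $P_2=Z_2\le\epsilon/2+1<\epsilon$ at all times, since $d_2=1$ whenever $Z_2>\epsilon/2$. Device 1 therefore transmits throughout every period in which $P_1\ge\epsilon>Q_v$ holds in all slots. This gives $\bar s_1\ge1-0.03\delta\ge0.94$.

These transmissions carry real tasks, because $Q_1(t)\ge1$ for $t\ge1$. By (5), $\bar d_v\ge0.94$ and $\bar d_2\ge1-\bar s_2\ge0.94$. Hence $\bar U\le g_1(-199)-1.41$, and

$$\bar U^{\rm opt}-\bar U\ge1.4-\big(g_1(-199)-g_1(-200)\big).$$

For $g_1(x)=x$, the gap is at least $0.4$. So (1) fails for $\delta=1$ and large $\epsilon$ even with linear utilities, and the hypothesis $\zeta_n\le\bar a_n$ cannot be removed from Corollary 1. If instead $g_1$ is a smooth concave function equal to $x/10$ on $[-200,\infty)$, the gap is at least $1.3$. Then (1) fails for $\delta=2$ and large $\epsilon$.

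## 7 Conclusion

Against the benchmark used in its derivation, the optimality gap of TODG follows from a drift inequality, weak duality, and a competitor that drops what it would have sent. Against the printed benchmark, the bound holds on all instances exactly when $\delta\ge3$. When $\zeta_n\le\bar a_n$ for every device, a running mean in the dropping rule extends it to all periods. Our analysis gives no credit to transmissions in stale slots, so sharper bounds may be possible for slowly varying channels.
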